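# Unit-Root Inference in INGARCH Models with an Unknown Link: Lower Bounds and Rate-Optimal Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Zhu (2026) showed that a softplus INGARCH(1,1) model can be stationary at a unit root, with tail index $\kappa$, and that for $\kappa>1$ the root can be estimated at rate $\sqrt n$. We show that this rate does not survive nonparametric uncertainty about the link. We consider Poisson, negative binomial and related compound Poisson observations, and a Lipschitz link known only to lie within $O(x^{-\gamma})$ of the identity at large $x$. For $\kappa>1$, the smallest departure from the unit root that a uniformly valid test can detect is of order $n^{-(1+\gamma)/(1+\kappa+2\gamma)}$, even when the alternative is exactly softplus. A Yule–Walker test with a data-driven threshold attains this rate, and in the Poisson case we obtain the exact asymptotic power envelope. If the link approaches the identity exponentially fast and the conditional law has an exponential moment, the rate is $n^{-1/2}(\log n)^{(\kappa-1)/2}$. For $\kappa<1$, it is $n^{-1/(1+\kappa)}$ whether or not the link is known.

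## 1 Introduction

Persistent counts are often modelled through a recursion for their conditional mean,
$$
M_t=s(\omega+\alpha X_{t-1}+\beta M_{t-1}),\tag{1}
$$
in which $\phi=\alpha+\beta$ measures persistence. Weiß, Zhu and Hoshiyar (2022) proposed the softplus link $s_c(x)=c\log(1+e^{x/c})$. For this link, Lu and Zhu (2026) proved that the model is stationary at $\phi=1$ when $\omega<0$ and $|\beta|<1$, with a power tail of index $\kappa$. When $\kappa>1$, their Wald statistic for $\phi=1$ is asymptotically normal. For Poisson counts, it detects alternatives at distance $n^{-1/2}$.

These results take the link as known. Yet Lu and Zhu report that changing $c$ can reverse the outcome of the test, and they propose studying other positive links with unit asymptotic slope. How well can a unit root be tested if the link is only known to be of this kind?

The obstacle is a near lack of identification. Multiplying $(\omega,\alpha,\beta)$ by a constant and dividing the argument of $s$ by the same constant leaves (1) unchanged. Only the slope of $s$ at infinity fixes $\phi$, so the information must come from high values of the process. These arrive in long excursions, and a link perturbation affects all later states through the recursion.

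We determine the resulting loss for compound Poisson families with finite moments of all orders. For tests whose level holds uniformly over the link class, the detection rates against softplus alternatives are as follows.

| Tail index | Bound on $\lvert s(x)-x\rvert$ as $x\to\infty$ | Detection rate for $1-\phi$ |
|---|---|---|
| $\kappa>1$ | $O(x^{-\gamma})$ | $n^{-(1+\gamma)/(1+\kappa+2\gamma)}$ |
| $\kappa>1$ | $O(e^{-x/\tau})$ | $n^{-1/2}(\log n)^{(\kappa-1)/2}$ |
| $\kappa<1$ | either bound, or $s=s_c$ known | $n^{-1/(1+\kappa)}$ |

Each row consists of a lower bound and a matching test. The test in the second row requires an exponential moment of the conditional law. In the first row, the constants also match for Poisson counts. Thus the rate $n^{-1/2}$ is lost at every unit root with $\kappa>1$, even if all candidate links approach the identity as quickly as softplus does.

Section 2 introduces the link classes and studies the high values of the process. Section 3 gives the lower bounds and the tests, and discusses related work. Section 4 collects the limitations. The appendices contain the proofs.

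## 2 Affine(1,1) processes with an unknown link

### 2.1 The setting

Let $(G_m)_{m\ge0}$ be a convolution semigroup of laws on $[0,\infty)$. With $\mathcal F_t=\sigma(M_j,X_j:j\le t)$, the model consists of (1) and $X_t\mid\mathcal F_{t-1}\sim G_{M_t}$. Write $\eta_t$ for the argument of $s$ in (1), and $U_t=X_t-M_t$.

**Assumption 1.** $G_1$ has mean one, variance $\sigma^2>0$, finite moments of all orders, and an atom at zero of mass $e^{-\lambda}$.

This is case (a) of Lu and Zhu. Under it, $G_m$ is the law of a sum of $\operatorname{Pois}(\lambda m)$ independent positive jumps, whose law does not depend on $m$. For Poisson counts, $\lambda=\sigma^2=1$.

Fix one of the envelopes
$$
\text{(P)}\quad b(x)=K(1+x)^{-\gamma},\qquad\qquad\text{(E)}\quad b(x)=Ke^{-x/\tau},
$$
where $K,\gamma,\tau>0$. Fix also $\Lambda>1$ and a positive continuous function $\underline s$. The class $\mathcal S$ consists of all $\Lambda$-Lipschitz functions such that
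$$
s(x)\ge\underline s(x),\qquad |s(x)-x^+|\le b(x^+),\qquad x\in\mathbb R.
$$

**Assumption 2.** For some $c>0$ and $\vartheta<1$, we have $\underline s\le\vartheta s_c$ and $s_c(x)-x^+\le\vartheta b(x^+)$ for all $x$.

Thus one softplus link lies strictly inside the class. With suitable constants, $\mathcal S$ contains any compact range of softplus scales. In case (P) with $\gamma=1$, it can also contain the squareplus link $(x+\sqrt{x^2+4})/2$ of Barron (2021).

The parameter $\theta=(\omega,\alpha,\beta)$ ranges over a compact set
$$
\Theta\subset\{\omega<0,\ \alpha>0,\ \Lambda|\beta|<1,\ 1/2\le\phi\le1\}.
$$
Since $\Lambda$ may be close to one, every $|\beta|<1$ can be accommodated. Put $\kappa=-2\omega/(\alpha^2\sigma^2)$. **Assumptions 1 and 2 are in force in all results below.**

### 2.2 At the unit root

Let $P$ be the transition kernel of $(M_t)$, and put $V(m)=m^{\kappa+1}/(\kappa+1)$. We observe $X_0,\dots,X_n$ and write $\widehat N(y)=\#\{t\le n:X_t>y\}$.

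**Theorem 1.** *For every $(\theta,s)\in\Theta\times\mathcal S$, there is a stationary solution, unique in law. Let $\pi$ be the law of $M_0$. If $\phi=1$, then:*

*(a) $\Pr(M_0>y)\sim Ay^{-\kappa}$, where $A=A(\theta,s)=\pi(PV-V)/|\omega|\in(0,\infty)$;*

*(b) $\widehat N(L)/(nAL^{-\kappa})\to1$ in probability whenever $L\to\infty$ and $L^{1+\kappa}=o(n)$.*

The tail index is therefore common to all links in $\mathcal S$. Our proofs need (b) when the link and the parameter also vary with $n$; this is Lemma 4. From now on, the data come from the stationary solution.

## 3 Inference

### 3.1 Local alternatives and lower bounds

Fix $\zeta\in(0,1)$ and put $z_\zeta=\Phi^{-1}(\zeta)$. We call a sequence of tests *valid* if
$$
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta:\,\phi=1}\ \sup_{s\in\mathcal S}\ \Pr\nolimits_{\theta,s}(\text{reject})\le\zeta .
$$
Fix $\theta_0\in\Theta$ with $\phi_0=1$, and suppose $\Theta$ contains all nearby points with $\phi\le1$. Write $\kappa_0$ for its tail index and $A_0=A(\theta_0,s_c)$. We evaluate power at the *softplus alternatives*
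$$
(\theta_n,s_c),\qquad \theta_n=(\omega_0,\alpha_0,\beta_0-\delta_n),\qquad 0<\delta_n\to0.\tag{2}
$$
Lu and Zhu consider $\delta_n=h/\sqrt n$. Define $L_n$ and $\delta_n^*$ by
$$
nA_0\,b(L_n)^2=L_n^{1+\kappa_0},\qquad \delta_n^*=b(L_n)/L_n.\tag{3}
$$
Then
$$
\delta_n^*\sim
\begin{cases}
K(A_0K^2n)^{-(1+\gamma)/(1+\kappa_0+2\gamma)}&\text{in case (P)},\\[2pt]
(A_0n)^{-1/2}\big(\tfrac\tau2\log n\big)^{(\kappa_0-1)/2}&\text{in case (E)}.
\end{cases}
$$
In both cases, $\sqrt n\,\delta_n^*\to\infty$ exactly when $\kappa_0>1$. We begin with an explicit example.

**Theorem 2.** *Suppose $\kappa_0>1$ and $\delta_n=o(\delta_n^*)$. Put*
$$
s_n(x)=s_c\big(x+\delta_n(L_n-x)^+\big),\qquad
\theta_n'=\frac{(\omega_0-\delta_nL_n,\ \alpha_0,\ \beta_0-\delta_n)}{1-\delta_n}.
$$
*For large $n$, $(\theta_n',s_n)$ is a unit-root model in $\Theta\times\mathcal S$. The total variation distance between the laws of $(X_0,\dots,X_n)$ under $(\theta_n',s_n)$ and $(\theta_n,s_c)$ tends to zero.*

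The link $s_n$ is increasing, convex and one-Lipschitz. It equals softplus above $L_n$ and converges to softplus uniformly. Imposing these properties therefore cannot restore the rate $n^{-1/2}$.

Theorem 2 has two further consequences. First, any estimator of $\phi$ errs by at least $\delta_n/2$ with probability at least $1/2-o(1)$ under one of the two models. Second, for Poisson counts, **the size of the softplus Wald test over $\mathcal S$ tends to one**. Indeed, Theorem 7 of Lu and Zhu gives this test a limiting power at $\delta_n=h/\sqrt n$ that approaches one as $h\to\infty$, provided $\theta_0$ is interior to the fitting set and $\kappa_0>1$. By Theorem 2, each such power is also a limiting null rejection probability.

To describe power at the rate $\delta_n^*$, define, for $\kappa_0>1$,
$$
J(h)^2=
\begin{cases}
\displaystyle\frac{\kappa_0}{\alpha_0^2}\min_{a\in\mathbb R}\int_0^\infty\big[(h|u-a|-u^{-\gamma})^+\big]^2u^{-\kappa_0-2}\,du&\text{in case (P)},\\[10pt]
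\displaystyle\frac{h^2}{\alpha_0^2\kappa_0(\kappa_0-1)}&\text{in case (E)}.
\end{cases}\tag{4}
$$
For $h>0$, the integral is finite, convex, differentiable and coercive in $a$, so the minimum is attained.

**Theorem 3.** *Suppose $\kappa_0>1$ and $\delta_n/\delta_n^*\to h\in[0,\infty)$. Every valid sequence of tests satisfies*
$$
\limsup_{n\to\infty}\Pr\nolimits_{\theta_n,s_c}(\text{reject})\le\Phi\big(z_\zeta+\sqrt\lambda\,J(h)\big).
$$

The bound applies even to tests that know the conditional family and the alternative.

### 3.2 A tail Yule–Walker test

Put $Y_t=X_t-X_{t-1}$ and $r(x)=s(x)-x$. Recursion (1) gives
$$
Y_t=\omega-(1-\phi)X_{t-1}+r(\eta_t)+e_t,\qquad e_t=U_t-\beta U_{t-1}.\tag{5}
$$
The error $e_t$ is centred given $\mathcal F_{t-2}$, and $r(\eta_t)$ is small at high levels. We therefore use large values of $X_{t-2}$ as instruments.

Choose a smooth $\psi\ge0$, not identically zero, with compact support in $(0,\infty)$. Sums below run over $2\le t\le n-1$. For a threshold $L$, set
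$$
\psi_t=\psi(X_{t-2}/L),\qquad
W_t=\frac{\psi_t}{L}\left(X_{t-2}-\frac{\sum_j\psi_jX_{j-2}}{\sum_j\psi_j}\right),
$$
$$
S_n=\sum W_tY_t,\qquad \Gamma_n=\sum W_t^2(Y_t^2+2Y_tY_{t+1}),\qquad B_n=\sum|W_t|\,b(X_{t-2}).
$$
Centring removes $\omega$. The statistic $\Gamma_n$ estimates the variance of $S_n$, and $B_n$ bounds its bias. No test below rejects when $\sum\psi_t=0$ or $\Gamma_n\le0$.

For a tail index $\kappa$, let $\nu[f]=\kappa\int_0^\infty f(u)u^{-\kappa-1}du$ and $w(u)=\psi(u)(u-\nu[u\psi]/\nu[\psi])$. In the next two theorems, these are evaluated at $\kappa_0$.

**Theorem 4.** *In case (P), use the threshold*
$$
\widehat L=\inf\{y\ge1:b(y)^2\widehat N(y)\le y\},
$$
*and reject when $(S_n+B_n)/\sqrt{\Gamma_n}<z_\zeta$.*

*(a) This test is valid.*

*(b) If $\delta_n/\delta_n^*\to h\in(0,\infty)$, its power at (2) tends to $\Phi(z_\zeta+J_\psi(h)/\sigma)$, where*
$$
J_\psi(h)=\frac{h\,\nu[uw]-\nu[u^{-\gamma}|w|]}{\alpha_0\,\nu[uw^2]^{1/2}},\qquad \nu[uw]>0.
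$$

*(c) If $\kappa_0>1$ and $h>0$, then $\sup_\psi J_\psi(h)=J(h)$.*

For any $\psi$, the limiting power tends to one as $h\to\infty$. The test thus attains the rate in Theorem 3 without knowing $\kappa_0$, $A_0$ or the conditional family.

For Poisson counts with $\kappa_0>1$, the two theorems show that **the supremum of the limiting power over all valid tests is exactly $\Phi(z_\zeta+J(h))$** in case (P). The weights that approach this supremum depend on $\kappa_0$ and $h$.

**Theorem 5.** *In case (E), suppose $G_1$ has a finite exponential moment of some positive order. For every sufficiently large constant $Q$, the test that uses $L=Q\log n$ and rejects when $S_n/\sqrt{\Gamma_n}<z_\zeta$ is valid. If $\delta_n/\delta_n^*\to h\in(0,\infty)$, its power at (2) tends to*
$$
\Phi\left(z_\zeta+h\Big(\frac{\tau}{2Q}\Big)^{(\kappa_0-1)/2}\frac{\nu[uw]}{\alpha_0\sigma\,\nu[uw^2]^{1/2}}\right).
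$$

Either test can be extended to reject also when $\widehat N(\log n)\le n(\log n)^{-1-\bar\kappa}$, where $\bar\kappa=\max_\Theta\kappa$. By Lemma 4, this changes neither validity nor local power. By Markov's inequality, it gives consistency against each fixed softplus model with $\phi<1$, since that model has moments of all orders (Lu and Zhu, Theorem 1).

### 3.3 Infinite mean

When $\kappa_0<1$, knowledge of the link does not improve the rate.

**Theorem 6.** *Suppose $\kappa_0<1$, in case (P) or (E).*

*(a) If $\delta_nn^{1/(1+\kappa_0)}\to0$, the total variation distance between the laws of the sample under $(\theta_0,s_c)$ and $(\theta_n,s_c)$ tends to zero.*

*(b) If $\delta_nn^{1/(1+\kappa_0)}\to\infty$, there is a valid sequence of tests, depending on $\kappa_0$ and $(\delta_n)$, whose power at (2) tends to one.*

### 3.4 Connections with related work

**Stationary unit roots.** The closest work is Lu and Zhu (2026). We adapt their observation coupling, their one-step expansion, and their use of coupling to change the initial law. They derive the power tail from the theory of Denisov, Korshunov and Wachtel (2025), where nearly harmonic functions such as $V$ are standard. The exponent in Theorem 1(a) is thus to be expected. We prove it directly because we need uniformity in the link. The form of the constant is reminiscent of Goldie (1991).

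**Identification at infinity.** Parameters identified by extreme regressors can have rates slower than $\sqrt n$ (Chamberlain, 1986; Andrews and Schafgans, 1998; Khan and Tamer, 2010). Hall and Welsh (1984) and Drees (2001) give related lower bounds for tail indices of independent samples. Here the regressor is latent and generated by the model. The tail empirical theory of Kulik, Soulier and Wintenberger (2019) assumes geometric ergodicity, which fails at the softplus unit root.

**Approximately linear regression.** The soft-thresholded weights behind (4) go back to Sacks and Ylvisaker (1978). Least favourable perturbations and corrections for worst-case bias are developed by Donoho (1994) and Armstrong and Kolesár (2018). We use these ideas. Our contribution is to show that the count model reduces to such a problem, with design density proportional to $u^{-\kappa-1}$ and variance proportional to $u$.

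**Linear unit-root models.** Faust (1996) uses near observational equivalence to exhibit size failures of unit-root tests. Weights inversely proportional to the count appear in Wei and Winnicki (1990) and Lu (2026), for branching processes with a known linear mean.

## 4 Conclusion

The stationary unit root and its tail index are shared by all links in our classes. Root-$n$ inference does not hold uniformly over these classes when the mean is finite. The attainable rate then depends on the tail index and on how quickly the link is assumed to become linear.

Our upper and lower constants agree for Poisson counts with a polynomial envelope and $\kappa>1$. In the other cases treated, we match only the rates. We have not determined the optimal rate at $\kappa=1$, and we do not cover families without an atom at zero. The tests take the envelope $b$ as given, and their finite-sample behaviour has not been studied.

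## Appendix A. Proofs for Section 2

### A.1 Common tools

The set $\Theta\times\mathcal S$ is compact under locally uniform convergence of links, by the Arzelà–Ascoli theorem. Constants $C$ are uniform over this set. Put
$$
\delta=1-\phi,\qquad v=\alpha^2\sigma^2/2,\qquad \rho=\max_\Theta\Lambda|\beta|<1,
$$
so that $\omega=-v\kappa$. Fix $\varepsilon_0\in(0,1/2]$ with $b(x)=O(x^{-\varepsilon_0})$ and $2\varepsilon_0\le\min_\Theta\kappa$.

Condition on $M_0=m$. Lemma 1 of Lu and Zhu states that $\mathbb E|U_0|^q\le C_q(1+m)^{q/2}$ for $q\ge2$, and that $G_m$ has unbounded support for $m>0$. Write
$$
M_1=(1-\delta)m+\Delta,\qquad \Delta=\omega+\alpha U_0+r(\eta_1).
$$
Since $\phi\ge1/2$, the event $\{\eta_1<m/4\}$ has probability $O((1+m)^{-q})$ for every $q$. Also $|r(x)|\le b(x^+)+x^-$ and $\eta_1^-\le|\omega|+\alpha|U_0|$. Hence
$$
\mathbb E|r(\eta_1)|^q\le C_q(1+m)^{-q\varepsilon_0},\qquad \mathbb E|\Delta|^q\le C_q(1+m)^{q/2},\tag{6}
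$$
and, for $m\ge1$,
$$
\mathbb E\Delta=\omega+O(m^{-\varepsilon_0}),\qquad \mathbb E\Delta^2=2vm+O(m^{1/2}).\tag{7}
$$
Define $\mathcal LF(m)=\omega F'(m)+vmF''(m)$.

**Lemma 1.** *Let $p\ge1$ range over a bounded set. Suppose $|F(x)|\le C(1+x)^p$ for $x\ge0$, and $|F^{(j)}(x)|\le Cx^{p-j}$ for $x>0$ and $j=1,2,3$. For $m\ge1$:*

*(a) if $F$ is nondecreasing, then $PF(m)-F(m)\le\mathcal LF(m)+Cm^{p-1-\varepsilon_0}$;*

*(b) if $\delta m\le1$, then $|PF(m)-F(m)-\mathcal LF(m)|\le C(m^{p-1-\varepsilon_0}+\delta m^p)$.*

*Proof.* On $\{|\Delta|\le m/2\}$, expand $F(m+\Delta)$ to second order, with remainder $O(m^{p-3}|\Delta|^3)$. By (6), the complementary event contributes $O(m^{-q})$ for every $q$. Thus (7) gives
$$
\mathbb EF(m+\Delta)-F(m)=\mathcal LF(m)+O(m^{p-1-\varepsilon_0}).
$$
Part (a) follows from $M_1\le m+\Delta$. For (b), repeat the expansion with the increment $\Delta-\delta m$. It satisfies the same estimates, except that its mean is lowered by $\delta m$. ∎

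We will use the following functions. For smooth $f$ supported in $[u_1,u_2]\subset(0,\infty)$ and large $L$, put
$$
F_L(m)=L^{\kappa+1}\int_0^{m/L}x^\kappa\int_x^\infty f(u)u^{-\kappa-1}\,du\,dx .
$$
Differentiation gives $\mathcal LF_L=-vL^\kappa f(\cdot/L)$. The function $F_L$ equals $\kappa^{-1}\nu[f]V$ on $[0,u_1L]$, is constant on $[u_2L,\infty)$, and satisfies $|F_L|\le CL^{\kappa+1}$. It satisfies the hypotheses of Lemma 1 with $p=\kappa+1$, uniformly in $L$. Set
$$
E_L=PF_L-F_L+vL^\kappa f(\cdot/L).\tag{8}
$$
Since $F_L$ is bounded, every invariant law satisfies
$$
vL^\kappa\pi(f(\cdot/L))=\pi(E_L).\tag{9}
$$

**Lemma 2.** *(a) The laws of the observation sequence started from $m$ and $m'$ differ by at most $\lambda|m-m'|/(1-\rho)$ in total variation.*

*(b) There is a unique invariant law $\pi$. Under it, $\Pr(M_0>y)+\Pr(X_0>y)\le Cy^{-\kappa}$ for $y\ge1$.*

*(c) Suppose $(\theta_n,s_n)\to(\theta,s)$ in $\Theta\times\mathcal S$. Under the $n$th stationary model, the empirical measure of $M_1,\dots,M_n$ converges weakly to $\pi$ in probability. In particular, $\pi_n\Rightarrow\pi$.*

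*Proof.* (a) We use the coupling in Lemma 5 of Lu and Zhu. By the convolution property, draws from $G_m$ and $G_{m'}$ can be made equal with probability $e^{-\lambda|m-m'|}$. After equal draws, the distance between the states is multiplied by at most $\rho$. So, with probability at least $\exp\{-\lambda|m-m'|/(1-\rho)\}$, all observations agree and the distance tends to zero.

(b) Two distinct ergodic invariant laws would give different almost sure time averages for some bounded Lipschitz function. The coupling rules this out, so ergodic decomposition gives uniqueness.

For $F(m)=m^{\kappa+1-\varepsilon_0}$, we have $\mathcal LF=-(\kappa+1-\varepsilon_0)v\varepsilon_0m^{\kappa-\varepsilon_0}$. Lemma 1(a) gives
$$
PF-F\le C-C^{-1}m^{\kappa-\varepsilon_0}.
$$
The kernel is Feller on $[0,\infty)$, because $m\mapsto G_m$ is weakly continuous. The Cesàro averages from a fixed state therefore have an invariant limit with $\pi(m^{\kappa-\varepsilon_0})\le C$.

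Now take $f\ge0$ with $f=1$ on $[1,2]$. Then $F_L$ is nondecreasing, and Lemma 1(a) gives $E_L\le C(1+m)^{\kappa-\varepsilon_0}$. By (9), $\pi([L,2L])\le CL^{-\kappa}$. Summing over dyadic intervals proves the bound for $M_0$. The bound for $X_0$ follows because $\Pr(X_0>y\mid M_0=m)\le C_qy^{-q}$ for $m\le y/2$.

(c) The empirical measures $\widehat\pi_n$ have means $\pi_n$, which are tight by (b). Their laws are therefore tight. For bounded Lipschitz $f$, the quantity $\widehat\pi_n(P_nf-f)$ is an average of bounded martingale differences plus $O(1/n)$, so it tends to zero in probability. Moreover, $P_nf\to Pf$ locally uniformly, and $Pf$ is bounded and continuous. Using a countable determining family of such $f$, every distributional limit of $\widehat\pi_n$ is almost surely $P$-invariant. It thus equals $\pi$. ∎

### A.2 Proof of Theorem 1

*Step 1. The tail limit.* Existence and uniqueness follow from Lemma 2(b). Let $\phi=1$ and $R=PV-V$. Since $\mathcal LV=0$, Lemma 1(b) gives
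$$
|R(m)|+|E_L(m)|\le C(1+m)^{\kappa-\varepsilon_0}.\tag{10}
$$
For $m\le u_1L/2$, the difference $E_L-\kappa^{-1}\nu[f]R$ equals $P(F_L-\kappa^{-1}\nu[f]V)$. Only increments larger than $u_1L/2$ contribute to it. By (6), for every $q$,
$$
\sup_{m\le u_1L/2}|E_L(m)-\kappa^{-1}\nu[f]R(m)|\le C_qL^{-q}.\tag{11}
$$
Equations (9)–(11) give $L^\kappa\pi(f(\cdot/L))\to A\nu[f]$, with $A=\pi(R)/(v\kappa)$. Sandwich indicators of compact intervals between smooth functions, and control the far tail by Lemma 2(b). This gives $y^\kappa\pi((y,\infty))\to A$.

*Step 2. Positivity.* Suppose $A=0$, so that $\pi(R)=0$. If $\pi((y,\infty))=O(y^{-q})$ for some $q\ge\kappa$, then (9)–(11) give $\pi([L,2L])=O(L^{-q-\varepsilon_0})$. By iteration, $\pi$ has moments of all orders.

By Lemma 1(b), there is $m_0$ such that $\mathbb E(M_1^{\kappa+2}\mid M_0=m)>m^{\kappa+2}$ for $m\ge m_0$. The integrable function $F(m)=\max(m,m_0)^{\kappa+2}$ then satisfies $PF\ge F$, strictly on $[m_0,\infty)$. Invariance forces $\pi([m_0,\infty))=0$. But $\pi$ has unbounded support, because $s>0$, $\alpha>0$ and $G_m$ has unbounded support for $m>0$. Hence $A>0$.

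This proves (a). Part (b) is a special case of Lemma 4 below. ∎

### A.3 Occupation of high levels

Call a sequence $(\theta_n,s_n,L)$ *regular* if $(\theta_n,s_n)\to(\theta,s)$ in $\Theta\times\mathcal S$ and
$$
L\to\infty,\qquad \delta L\to0,\qquad L^{1+\kappa_n}=o(n),
$$
where $\delta=1-\phi_n$. Here $\theta_n$ need not have the form (2). The quantities $A$, $R$ and $\nu$ refer to the limit model. Put $N=nAL^{-\kappa_n}$, so that $N/L\to\infty$.

Consider the list consisting of $\eta_t$, $\eta_{t+1}$, and $M_j,X_j$ for $t-2\le j\le t+1$. Let $D_t$ be its diameter. For fixed $0<u_1<u_2$, let $I_t$ indicate that some entry lies in $[u_1L,u_2L]$.

**Lemma 3.** *Along a regular sequence, $\mathbb E[I_tD_t^q]\le C_qL^{q/2-\kappa_n}$ for every $q\ge0$ and all large $n$.*

*Proof.* Condition on $M_{t-2}=m$. Iterating $M_{j+1}=(1-\delta)M_j+\Delta_j$ and using (6) gives
$$
D_t\le6\delta m+D',\qquad \mathbb E(D')^q\le C_q(1+m)^{q/2}.
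$$
The range $m\in[u_1L/2,2u_2L]$ has probability $O(L^{-\kappa_n})$ and contributes the stated order. Outside it, $I_t=1$ forces $D_t\ge(L+m)/C$, and hence $D_t\le2D'$ for large $n$. By Markov's inequality, the conditional expectation of $I_tD_t^q$ is then $O((L+m)^{-q'})$ for every $q'$. ∎

**Lemma 4.** *Along a regular sequence,*
$$
\frac1N\sum_{t=1}^nf(M_t/L)\xrightarrow{p}\nu[f],\qquad \frac1N\sum_{t=1}^nf(X_t/L)\xrightarrow{p}\nu[f].
$$
*Here $f$ may be continuous with compact support in $(0,\infty)$, or the indicator of $(u,\infty)$ for $u>0$. If $\kappa>1$, it may also be any continuous function of at most linear growth that vanishes near zero.*

*Proof.* First let $f$ be smooth with support in $[u_1,u_2]$, and form $F_L$ and $E_L$ in the $n$th model.

*Step 1. The martingale term.* For $m\ge4u_2L$, the event $\{M_1<u_2L\}$ has conditional probability $O(m^{-q})$ for every $q$. For smaller $m$, use (6) and $|F_L'(x)|\le Cx^{\kappa_n}$. Together these give
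$$
\mathbb E\big[(F_L(M_1)-F_L(m))^2\mid M_0=m\big]\le C+Cm^{2\kappa_n+1}\mathbf 1_{\{m\le4u_2L\}}.\tag{12}
$$
By Lemma 2(b), the stationary expectation of the right side is $O(L^{\kappa_n+1})$. Hence $\sum_{t\le n}(P_nF_L-F_L)(M_t)$ is a martingale of variance $O(nL^{\kappa_n+1})$ plus a boundary term $O(L^{\kappa_n+1})$. It is therefore $o_p(n)$.

*Step 2. The remainder.* Lemma 1(b) and (12) give
$$
|E_L(m)|\le C(1+m)^{\kappa_n-\varepsilon_0}+C\delta m^{\kappa_n+1}\mathbf 1_{\{m\le4u_2L\}}.
$$
Under $\pi_n$, the last term has expectation $O(\delta L)\to0$. The first term and $R$ are uniformly integrable for large $n$, by Lemma 2(b) and (10). By (11) and the convergence of the models, $E_L\to\kappa^{-1}\nu[f]R$ locally uniformly. Since $R$ is continuous, Lemma 2(c) yields
$$
\frac1n\sum_{t=1}^nE_L(M_t)\xrightarrow{p}\kappa^{-1}\nu[f]\pi(R)=vA\nu[f].
$$
Together with (8) and Step 1, this proves the claim for $M_t$ and smooth $f$.

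*Step 3. Extensions.* We have $|f(X_t/L)-f(M_t/L)|\le CI_tD_t/L$. Lemma 3 therefore gives the claim for $X_t$. Sandwiching extends both claims to continuous compactly supported functions and to indicators of compact intervals. By Lemma 2(b), arguments above $u$ contribute $O(u^{-\kappa_n})$ in expectation for bounded $f$. For $f$ of linear growth and $\kappa>1$, they contribute $O(u^{1-\kappa_n})$. Let $u\to\infty$. ∎

## Appendix B. Proofs for Section 3

We use the following martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). If the summed conditional variances of an array converge in probability to a constant, and the summed conditional fourth moments converge in probability to zero, then the sum is asymptotically centred normal with that variance. Square integrability can be arranged by predictable stopping.

### B.1 The least favourable models

Suppose $\kappa_0>1$ and $\delta_n/\delta_n^*\to h\in[0,\infty)$. Write $\delta=\delta_n$, $L=L_n$ and $\beta_n=\beta_0-\delta$. From (3),
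$$
nA_0\delta^2L^{1-\kappa_0}\to h^2,\qquad \delta L\log n\to0,\qquad \delta n^{1/(1+\kappa_0)}\to0.\tag{13}
$$
The last limit uses $\kappa_0>1$ and $L^{1+\kappa_0}=o(n)$.

A *profile* is a Lipschitz function $g$ on $\mathbb R$ that vanishes for large $u$ and satisfies $g(u)=a-u$ for $u\le u_0$, for some $a\in\mathbb R$ and $u_0>0$. Put $k(u)=g(u)+u-a$, so that $|k(u)|\le Cu\mathbf 1_{\{u>u_0\}}$. Define
$$
s_n(x)=s_c\big(x+\delta Lg(x/L)\big),\qquad \theta_n'=\frac{(\omega_0-a\delta L,\ \alpha_0,\ \beta_n)}{1-\delta}.\tag{14}
$$
Then $\theta_n'$ has coefficient sum one and belongs to $\Theta$ for large $n$.

**Lemma 5.** *Let $\varrho=\limsup_n\sup_{x\ge0}\delta L|g(x/L)|/b(x)$. If $\varrho=0$, or if $\varrho<1$ in case (P), then $s_n\in\mathcal S$ for large $n$.*

*Proof.* For large $n$, $s_n$ is increasing and has Lipschitz constant at most $1+O(\delta)\le\Lambda$. Since $g$ is bounded below and $\log s_c$ is $c^{-1}$-Lipschitz, $s_n\ge e^{-C\delta L}s_c\ge\underline s$.

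For $x\ge0$,
$$
|s_n(x)-x|\le\delta L|g(x/L)|+s_c(x)-x.
$$
If $\varrho=0$, Assumption 2 bounds this by $b(x)$. In case (P), the same argument applies on any fixed interval $[0,x_1]$, because $\delta L\to0$. Choose $x_1$ so that $s_c(x)-x\le(1-\varrho)b(x)/2$ beyond it, and the bound holds there too. For $x<0$, use $0<s_n(x)\le s_n(0)\le b(0)$. ∎

**Lemma 6.** *Suppose $s_n\in\mathcal S$ for large $n$, and put $J_g^2=h^2\nu[k^2/u]/\alpha_0^2$. Any test with asymptotic level $\zeta$ under $(\theta_n',s_n)$ has asymptotic power at most $\Phi(z_\zeta+\sqrt\lambda J_g)$ under $(\theta_n,s_c)$. If $J_g=0$, the total variation distance between the two sample laws tends to zero.*

*Proof.* Work under $(\theta_n',s_n)$. Its tail index is $\kappa_0+O(\delta L)$. By (13), it may be replaced by $\kappa_0$ in powers of $L$ and $n$. The sequence $(\theta_n',s_n,L)$ is regular, with limit $(\theta_0,s_c)$.

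*Step 1. The difference between the two recursions.* Put $k_t=k(\eta_t/L)$. Substitution in (14) gives
$$
M_t=s_c(y_t),\qquad y_t=\omega_0+\alpha_0X_{t-1}+\beta_nM_{t-1}+\delta Lk_t.
$$
Let $\widetilde M_t$ follow the recursion at $(\theta_n,s_c)$, with the same observations and $\widetilde M_0=M_0$. Write $\widetilde M_t=s_c(y_t-d_t)$. Then $M_t-\widetilde M_t=p_td_t$, where $p_t\in(0,1)$ is the value of $s_c'$ at a point between $y_t-d_t$ and $y_t$. Thus $d_0=0$ and $d_t=\beta_np_{t-1}d_{t-1}+\delta Lk_t$, which gives
$$
d_t=\delta L\sum_{i=0}^{t-1}\beta_n^i\,p_{t-1}\cdots p_{t-i}\,k_{t-i}.\tag{15}
$$

Apply optional stopping to $V(M_t)-\sum_{j<t}R(M_j)$, with $V$ and $R$ taken in the current model. Since $\pi|R|\le C$ by (10),
$$
\Pr\Big(\max_{t\le n}M_t>y,\ M_0\le m_0\Big)\le\frac{V(m_0)+Cn}{V(y)}.
$$
Consequently,
$$
\max_{t\le n}M_t=O_p\big(n^{1/(1+\kappa_0)}\big).\tag{16}
$$
As $\eta_t^+\le M_t+K$, (13) shows that $\max_t\delta L|k_t|$ and $\max_t|d_t|$ tend to zero in probability.

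*Step 2. An inverse moment bound.* For any model with $\phi=1$ and any $\varepsilon>0$,
$$
\mathbb E[(1+M_i)^{-1}\mid M_0=m]\le C_\varepsilon(1+\varepsilon)^i(1+m)^{-1}.\tag{17}
$$
To see this, take $x>1$ and split according to whether $|\Delta|\le(x+m)^{3/4}$. By (6) with $q=8$,
$$
\mathbb E\frac{x+m}{x+M_1}\le\frac1{1-x^{-1/4}}+\frac Cx.
$$
This is at most $1+\varepsilon$ for large $x$. Iteration proves (17).

*Step 3. The information.* Let $j=(s_c')^2/s_c$. Since $s_c'\le\min(1,s_c/c)$, we have $j(y_t)\le C/(1+M_t)$. We claim that
$$
\sum_{t=1}^nj(y_t)d_t^2\xrightarrow{p}J_g^2.\tag{18}
$$
By (17), Lemma 2(b) and (13),
$$
\mathbb E\sum_{t=i+1}^n\frac{\delta^2L^2k_{t-i}^2}{1+M_t}\le C(1+\varepsilon)^in\delta^2\,\mathbb E\big[M_0\mathbf 1_{\{M_0>u_0L/2\}}\big]\le C(1+\varepsilon)^i.
$$
Choose $\varepsilon$ with $\rho^2(1+\varepsilon)<1$. By Minkowski's inequality, the terms $i>l$ in (15) are negligible in the norm $(\mathbb E\sum_t j(y_t)x_t^2)^{1/2}$ as $l\to\infty$, uniformly in large $n$. Fix $l$, and let $d_{t,l}$ be the sum of the remaining terms. Times $t\le l$ contribute $o_p(1)$ by Step 1.

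For $t>l$, put $m=M_{t-l-1}$ and $u=m/L$. Let $D$ be the largest distance from $m$ among $M_i,\eta_i$ with $t-l\le i\le t$. Given $m$, its $q$th moment is $O((1+m)^{q/2})$. On $\{D\le(L+m)^{3/4}\}$, uniformly in $t$,
$$
j(y_t)d_{t,l}^2=\delta^2L\left\{\Big(\sum_{i=0}^l\beta_0^i\Big)^2\frac{k(u)^2}{u}+o_p(1)\,u\mathbf 1_{\{u\ge u_0/2\}}\right\}.\tag{19}
$$
Indeed, both sides vanish if $u<u_0/2$ and $n$ is large. Otherwise, the slopes $p_{t-i}$ tend to one, $j(y_t)\sim1/m$, and $k_{t-i}=k(u)+o(u)$.

On the complementary event, the left side and the main term of (19) are at most $C\delta^2(1+m+D)^2$. By Markov's inequality, their total expectation over these events is $O(n\delta^2L^{-q})$ for every $q$, and so tends to zero.

Now sum (19) using Lemma 4 and $\delta^2LN\to h^2$. Letting $l\to\infty$ and using $1-\beta_0=\alpha_0$ proves (18).

*Step 4. The likelihood ratio.* Reveal $M_0$, the number $Z_t$ of jumps making up each $X_t$, and their sizes. This can only help a test. For now, start the alternative from the null law of $M_0$. With $\xi_t=\log(\widetilde M_t/M_t)$, the log-likelihood ratio is
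$$
\sum_{t=1}^n\xi_t(Z_t-\lambda M_t)-\lambda\sum_{t=1}^nM_t(e^{\xi_t}-1-\xi_t).\tag{20}
$$
Both $\log s_c$ and $\log s_c'$ are $c^{-1}$-Lipschitz. Hence $\max_t|\xi_t|\to0$ in probability, and uniformly in $t$,
$$
M_t\xi_t^2=(1+o_p(1))j(y_t)d_t^2.
$$
By (18) and boundedness of $j$, we have $\sum M_t\xi_t^2\to J_g^2$ and $\max_tM_t\xi_t^2\to0$ in probability. The summed conditional fourth moments in (20) are $\sum\xi_t^4(\lambda M_t+3\lambda^2M_t^2)=o_p(1)$. So (20) converges in law to $N(-\lambda J_g^2/2,\lambda J_g^2)$.

The Neyman–Pearson lemma and Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6) give the power bound. If $J_g=0$, the likelihood ratio tends to one in probability and has mean one. The total variation distance then tends to zero.

*Step 5. The initial law.* By Lemma 2(c), the invariant laws at $(\theta_n',s_n)$ and $(\theta_n,s_c)$ have the same weak limit. Couple them so that the distance between the initial states tends to zero in probability. By Lemma 2(a), starting the alternative from its own invariant law changes its observation law by $o(1)$ in total variation. ∎

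### B.2 Proofs of Theorems 2 and 3

For Theorem 2, take $g(u)=(1-u)^+$. Since $b$ is decreasing, $\delta Lg(x/L)\le(\delta_n/\delta_n^*)b(x)$ for $x\ge0$. Thus $\varrho=0$, and Lemmas 5 and 6 apply with $h=0$. This also proves Theorem 3 when $h=0$.

Let $h>0$ in case (P), and let $a$ attain the minimum in (4). For $u>0$, truncate $a-u$ at $\pm(1-\varepsilon)u^{-\gamma}/h$. Multiply the result by a Lipschitz cutoff with values in $[0,1]$, equal to one below $1/\varepsilon$ and to zero above $2/\varepsilon$. Set $g(u)=a-u$ for $u\le0$.

This defines a profile with $\varrho=h\sup_{u>0}u^\gamma|g(u)|\le1-\varepsilon$. As $\varepsilon\to0$,
$$
h|k(u)|\to(h|u-a|-u^{-\gamma})^+.
$$
Moreover, $|k(u)|\le|u-a|\mathbf 1_{\{u>u_0\}}$, with $u_0$ independent of $\varepsilon\le1/2$. Dominated convergence gives $J_g\to J(h)$.

In case (E), let $g(u)$ be $a-u$ times a Lipschitz cutoff with values in $[0,1]$, equal to one below $1-2\varepsilon$ and to zero above $1-\varepsilon$. Then $\varrho=0$, because $b(L)/b((1-\varepsilon)L)\to0$. Take $a=(\kappa_0+1)/\kappa_0$. As $\varepsilon\to0$,
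$$
\nu[k^2/u]\to\kappa_0\int_1^\infty(u-a)^2u^{-\kappa_0-2}du=\frac1{\kappa_0(\kappa_0-1)}.
$$
In both cases, apply Lemmas 5 and 6 for fixed $\varepsilon$, and then let $\varepsilon\to0$. ∎

### B.3 Expansion of the test statistic

**Lemma 7.** *Consider a regular sequence and a smooth $f$ with compact support in $(0,\infty)$. Put $f_t=f(X_{t-2}/L')$, where $L'$ may be random and $L'/L\to1$ in probability. Then:*

*(a) $N^{-1}\sum f_t\xrightarrow{p}\nu[f]$ and $(NL)^{-1}\sum f_tX_{t-1}\xrightarrow{p}\nu[uf]$;*

*(b) $(NL)^{-1}\sum f_t(Y_t^2+2Y_tY_{t+1})\xrightarrow{p}\alpha^2\sigma^2\nu[uf]$;*

*(c) $(NL)^{-1/2}\sum f_te_t$ is asymptotically centred normal with variance $\alpha^2\sigma^2\nu[uf^2]$.*

*Proof.* Choose $[u_1,u_2]$ to contain the supports of $f(\cdot/x)$ for $x\in[1/2,2]$. We suppress the index $n$ on parameters.

*Step 1. The case $L'=L$.* In the sums in (a), replace $X_{t-2}$ and $X_{t-1}$ by $M_t$. By Lemma 3, the normalized error is $O_p(L^{-1/2})$. Lemma 4 then gives (a).

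For (b), note that $I_t=1$ and $\eta_t<0$ imply $D_t\ge u_1L$. Hence $\eta_t^-\le CD_t^2/L$ on $\{I_t=1\}$, and likewise for $\eta_{t+1}$. On this event, (5) gives
$$
|Y_t-e_t|+|Y_{t+1}-e_{t+1}|\le C(1+D_t^2/L).
$$
By Lemma 3, replacing $Y$ by $e$ changes the sum by $O_p(N\sqrt L)$. Next,
$$
\begin{aligned}
e_t^2+2e_te_{t+1}={}&\sigma^2\{(1-2\beta)M_t+\beta^2M_{t-1}\}+(1-2\beta)(U_t^2-\sigma^2M_t)\\
&+\beta^2(U_{t-1}^2-\sigma^2M_{t-1})+2(\beta^2-\beta)U_tU_{t-1}+2U_{t+1}e_t.
\end{aligned}
$$
After multiplication by $f_t$, each of the last four terms is a martingale difference. Each resulting sum has variance $O(NL^2)=o(N^2L^2)$. The first term is treated as in (a), and $1-\beta-\alpha\to0$. This proves (b).

For (c), up to negligible boundary terms,
$$
\sum f_te_t=\sum(f_t-\beta f_{t+1})U_t .
$$
The coefficient of $U_t$ is $\mathcal F_{t-1}$-measurable. The replacement used in (a) gives
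$$
\frac{\sigma^2}{NL}\sum(f_t-\beta f_{t+1})^2M_t\xrightarrow{p}\alpha^2\sigma^2\nu[uf^2].
$$
The normalized fourth moments sum to $O(1/N)$ by Lemma 3. This proves (c).

*Step 2. Random thresholds.* Uniformly in $t$, we have $|f(X_{t-2}/L')-f(X_{t-2}/L)|\le o_p(1)I_t$ with probability tending to one. With Lemma 3, this extends (a) and (b).

Let $\mathcal Z(x)$ be the normalized sum in (c) at threshold $xL$. Its derivative in $x$ has the same form, with a bounded weight supported in $[u_1,u_2]$. Splitting $e_t$ into its two martingale differences gives $\sup_{x\in[1/2,2]}\mathbb E\mathcal Z'(x)^2\le C$. Hence
$$
\mathbb E\sup_{|x-1|\le\varepsilon}|\mathcal Z(x)-\mathcal Z(1)|\le\int_{1-\varepsilon}^{1+\varepsilon}\mathbb E|\mathcal Z'(x)|\,dx\le C\varepsilon,
$$
which extends (c). ∎

Compute the statistics at threshold $L'$. The weights $W_t$ and $W_t^2$ are linear combinations of terms $f_t$, with coefficients that converge in probability by (a). Since $\sum W_t=0$, equation (5) and Lemma 7 give $\Gamma_n/(NL)\xrightarrow{p}\alpha^2\sigma^2\nu[uw^2]$ and
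$$
\frac{S_n}{\sqrt{\Gamma_n}}=\mathcal Z_n-\delta\sqrt{NL}\,\frac{\nu[uw]+o_p(1)}{\alpha\sigma\,\nu[uw^2]^{1/2}}+\frac{\sum W_tr(\eta_t)}{\sqrt{\Gamma_n}},\tag{21}
$$
where $\mathcal Z_n$ is asymptotically standard normal. Here $\nu[uw]=\nu[\psi(u)(u-\nu[u\psi]/\nu[\psi])^2]>0$.

In case (P), we also have
$$
\frac{B_n}{Nb(L)}\xrightarrow{p}\nu[u^{-\gamma}|w|],\qquad \Big|\sum W_tr(\eta_t)\Big|\le(1+o_p(1))B_n.\tag{22}
$$
The first statement follows from Lemma 4, because $W_t=w(X_{t-2}/L)+o_p(1)I_t$ uniformly in $t$.

For the second, consider times with $W_t\ne0$ and $D_t\le L^{3/4}$. There $\eta_t/X_{t-2}\to1$ uniformly, so $|r(\eta_t)|\le(1+o_p(1))b(X_{t-2})$. At the other times, use $|r(\eta_t)|\le K+D_t$. By Lemma 3, these contribute $O_p(nL^{-q})$ for every $q$. If the link is $s_c$, then $r(x)=o(b(x))$ as $x\to\infty$, and the same argument gives $\sum W_tr(\eta_t)=o_p(B_n)$.

### B.4 Proof of Theorem 4

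*Step 1. The threshold.* By compactness, validity need only be checked along convergent subsequences of null models. Along such a subsequence, or along (2), define $L$ by $nAb(L)^2=L^{1+\kappa_n}$. The resulting sequence is regular, and $Nb(L)^2=L$. Lemma 4 gives
$$
\frac{b(xL)^2\widehat N(xL)}{xL}\xrightarrow{p}x^{-1-\kappa-2\gamma},\qquad x>0.
$$
The left side is nonincreasing in $x$, so $\widehat L/L\to1$ in probability.

*Step 2. Level and power.* We have $Nb(L)=\sqrt{NL}$, so $B_n/\sqrt{\Gamma_n}=O_p(1)$. Under the null, (21) and (22) give $(S_n+B_n)/\sqrt{\Gamma_n}\ge\mathcal Z_n+o_p(1)$. This proves (a). Under (2), the last term of (21) is negligible and $\delta\sqrt{NL}=\delta_n/\delta_n^*\to h$. This proves (b).

*Step 3. The best weight.* Let $a$ attain the minimum in (4), and put $\ell(u)=(h|u-a|-u^{-\gamma})^+$. Since $\nu[w]=0$, the Cauchy–Schwarz inequality gives
$$
h\nu[uw]-\nu[u^{-\gamma}|w|]\le\nu[\ell|w|]\le\nu[uw^2]^{1/2}\nu[\ell^2/u]^{1/2}.
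$$
Thus $J_\psi(h)\le J(h)$.

Now put $\psi^*(u)=\ell(u)/(u|u-a|)$, with value zero at $u=a$, and $w^*(u)=\psi^*(u)(u-a)$. The first-order condition for $a$ is $\nu[w^*]=0$. Hence $w^*$ is the centred weight associated with $\psi^*$, and it gives equality in both inequalities.

The function $\psi^*$ is continuous, vanishes near zero and is at most $h/u$. Approximate it pointwise by smooth nonnegative compactly supported functions that vanish on a common neighbourhood of zero and are at most $2h/u$. Since $\kappa_0>1$, dominated convergence applies to every integral in $J_\psi(h)$. This proves (c). ∎

### B.5 Proof of Theorem 5

With $L=Q\log n$, convergent null sequences and the alternatives (2) are regular. We show that the last term of (21) is negligible.

Chernoff's bound and the exponential moment give $\Pr(X_0\ge y\mid M_0=m)\le e^{-y/C}$ for $m\le y/2$. For each $\varepsilon>0$, Chernoff's bound also gives $\Pr(U_0<-\varepsilon m\mid M_0=m)\le e^{-m/C_\varepsilon}$.

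Apply the first bound once and the second twice, using $\phi\ge1/2$. Outside an event of probability at most $Ce^{-L/C}$, the inequality $X_{t-2}\ge u_1L$ implies
$$
M_{t-2}\ge u_1L/2,\qquad M_{t-1}\ge u_1L/8,\qquad \eta_t\ge u_1L/32.
$$
Since $\mathbb Er(\eta_t)^2\le C$ by (6), the Cauchy–Schwarz inequality gives
$$
\mathbb E\big[|r(\eta_t)|\mathbf 1_{\{X_{t-2}\ge u_1L\}}\big]\le Ce^{-c_1L},
$$
with $c_1>0$ independent of $Q$ and of the model. For $Q\ge1/c_1$, we obtain $\sum W_tr(\eta_t)=O_p(1)=o_p(\sqrt{NL})$.

Validity now follows from (21). Under (2),
$$
\delta\sqrt{NL}=\frac{\delta_n}{\delta_n^*}\Big(\frac{L_n}{L}\Big)^{(\kappa_0-1)/2}\to h\Big(\frac\tau{2Q}\Big)^{(\kappa_0-1)/2},
$$
which gives the power formula. ∎

### B.6 Proof of Theorem 6

(a) Use the notation of Lemma 6 with the null model $(\theta_0,s_c)$. Now $d_t=\beta_np_{t-1}d_{t-1}+\delta M_{t-1}$. The bounds (16) and (17) do not require $\kappa_0>1$. The first gives $\max_t|d_t|\to0$ in probability.

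Fix $x>0$ and put $y=xn^{1/(1+\kappa_0)}$. By (17), Minkowski's inequality and Lemma 2(b),
$$
\mathbb E\Big[\mathbf 1_{\{\max_tM_t\le y\}}\sum_tj(y_t)d_t^2\Big]\le Cn\delta^2\,\mathbb E[M_0\mathbf 1_{\{M_0\le y\}}]\le Cn\delta^2y^{1-\kappa_0}\to0.
$$
Letting $x\to\infty$ and using (16) shows that the sum tends to zero in probability. Steps 4 and 5 of Lemma 6 then apply with limit zero.

(b) Each class (E) is contained in a class (P), so assume (P). Put $L=\varepsilon_n/\delta_n$, where $\varepsilon_n\to0$ so slowly that
$$
L\to\infty,\qquad b(L)=o(\varepsilon_n),\qquad n\delta_n^2L^{1-\kappa_0}=n\delta_n^{1+\kappa_0}\varepsilon_n^{1-\kappa_0}\to\infty.
$$
Then $L^{1+\kappa_0}=o(n)$. Using threshold $L$, reject when
$$
\sum\psi_t\ge(nL^{1-\kappa_0})^{1/2}\qquad\text{and}\qquad (S_n+2B_n)/\sqrt{\Gamma_n}<z_\zeta .
$$

Consider a convergent subsequence of null models. Passing to a further subsequence, $nL^{-1-\kappa_n}$ either tends to infinity or stays bounded. In the first case, the sequence is regular, and (21) and (22) bound the limiting rejection probability by $\zeta$. In the second, Lemma 2(b) gives $\mathbb E\sum\psi_t=O(L)=o((nL^{1-\kappa_0})^{1/2})$, so the rejection probability tends to zero. The test is therefore valid.

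Under (2), the sequence is regular. The sum $\sum\psi_t$ has order $nL^{-\kappa_0}$ in probability, so the first condition holds with probability tending to one. In (21), $\delta\sqrt{NL}\to\infty$. By (22), the bias terms are smaller than this by a factor $O_p(b(L)/(\delta L))=o_p(1)$. The test statistic tends to $-\infty$ in probability, so the power tends to one. ∎
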